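\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\smin}{\sigma_{\min}}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\rev}{rev}
\DeclareMathOperator{\re}{Re}

\title{Eigenvector conditioning and eigenvalue gaps of matrix polynomials under complex Gaussian perturbations}
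\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Residual bounds for the eigenvectors of a matrix polynomial are useful only when the eigenvalue is well separated. We study how much separation is created when independent complex Gaussian matrices are added to the coefficients of an arbitrary $n\times n$ matrix polynomial of degree $d$, the constant coefficient being among those perturbed. For the separation that governs eigenvector errors, measured in units of the noise, we prove that pure noise is the worst case and we find its exact distribution, which depends only on $n$. We also bound the density of the eigenvalues and the distances between them. For any matrix $A$ and a standard complex Gaussian matrix $G$, the eigenvalue density of $A+\delta n^{-1/2}G$ is at most $n/(\pi\delta^2)$, and the expected number of pairs of eigenvalues within distance $t\delta n^{-3/4}$ is at most $\frac14t^4\exp(7tn^{-1/4})$. For $A=0$ the first bound is attained and the second is asymptotically exact. For polynomials of fixed degree under noise of relative size $\delta\le1$, we obtain relative gaps of order at least $\delta n^{-3/4}$, and the power of $n$ is optimal. When all the noise levels are equal, we deduce a lower bound, valid with high probability, for the separations of every block Kronecker linearization.
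\end{abstract}

\section{Introduction}\label{sec:intro}
Consider an $n\times n$ \emph{matrix polynomial}
\begin{equation}\label{eq:poly}
P(\lambda)=A_0+\lambda A_1+\cdots+\lambda^dA_d,\qquad d\ge1,
\end{equation}
whose determinant does not vanish identically. The \emph{polynomial eigenvalue problem} asks for its \emph{eigenpairs} $(\lambda,x)$, that is, for the solutions of $P(\lambda)x=0$ with $\|x\|=1$. It is usually solved through a \emph{linearization}, a larger pencil with the same eigenvalues. The accuracy of a computed pair $(\widetilde\lambda,\widetilde x)$ is then assessed by a bound of the form
\begin{equation}\label{eq:residual}
\sin\angle(x,\widetilde x)\le\frac{\|P(\widetilde\lambda)\widetilde x\|}{\text{separation}}.
\end{equation}
Such bounds are due to Nakatsukasa and Tisseur \cite{NT}, and P\'erez \cite{Perez} extended them to a class that contains all block Kronecker linearizations. The denominator is the smallest singular value of the trailing block of a generalized Schur form. It is read informally as the distance to the other eigenvalues.

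These results leave open how large the separation is. It can be zero, yet the bounds perform well on the random polynomials tested in \cite{Perez}, even when the coefficient norms differ by many orders of magnitude. We ask how much separation a small random perturbation creates in an \emph{arbitrary} polynomial. Thus we take
\begin{equation}\label{eq:model}
A_i=C_i+\nu_iG_i,\qquad \nu_0>0,\quad \nu_1,\ldots,\nu_d\ge0,
\end{equation}
where the \emph{center} $C(\lambda)=\sum_i\lambda^iC_i$ is deterministic and the $G_i$ are independent standard complex Gaussian matrices. We call $P$ a \emph{Gaussian matrix polynomial}. Two special cases are of particular interest.
\begin{itemize}
\item[M1.] \emph{The standard eigenvalue problem:} $P(\lambda)=A+\delta n^{-1/2}G-\lambda I$, where $A\in\C^{n\times n}$ and $\delta>0$ are arbitrary.
\item[M2.] \emph{Noise of relative size $\delta\in(0,1]$:} $\|C_i\|\le\alpha_i$ and $\nu_i=\delta\alpha_in^{-1/2}$ for all $i$, with weights $\alpha_i\ge0$ and $\alpha_0,\alpha_d>0$.
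\end{itemize}
The choice $\alpha_i=\|C_i\|$ in M2 perturbs each coefficient relative to its own norm.

Most earlier work concerns M1, where the regularizing effect of noise underlies provably fast diagonalization algorithms \cite{BGKS}. Armentano, Beltr\'an, B\"urgisser, Cucker and Shub \cite{ABBCS} bounded the second moment of the reciprocal separation, uniformly in $A$. By Markov's inequality, their result makes the smallest separation, and hence the smallest distance between two eigenvalues, at least of order $\delta n^{-3/2}$. For $A=0$ the smallest distance has order $\delta n^{-3/4}$ \cite{SJ}. The estimates of Banks, Kulkarni, Mukherjee and Srivastava \cite{BKMS} bound the eigenvalue density by $n^2/(\pi\delta^2)$. Erd\H{o}s and Ji \cite{EJ} obtained $n^{1+o(1)}$ for bounded $A$, fixed $\delta$ and far more general noise, and the free-probability limit suggests $n/(\pi\delta^2)$ \cite{BYZ}. For Hermitian matrices, bounds on the density and on close eigenvalues that are uniform in the center are proved in \cite{APSSS}. For matrix polynomials, Armentano and Beltr\'an \cite{AB} computed the mean square of the eigenvalue condition number when $C=0$, and limiting spectra are studied in \cite{SZ}.

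Our first result concerns the separation $\sep_P(\lambda)$ that gives the best constant in \eqref{eq:residual} as $\widetilde\lambda\to\lambda$. Put $\nu(z)^2=\sum_i\nu_i^2|z|^{2i}$. We prove in Theorem \ref{thm:main} that, for $n\ge2$ and every center,
\begin{equation}\label{eq:intro1}
\E\,\#\{\lambda:\sep_P(\lambda)\le t\,\nu(\lambda)\}\le dn\,F_{n-1}(t)\le\tfrac14dn^3t^4 .
\end{equation}
Here $F_{n-1}$ is the distribution function of the smallest singular value of an $(n-1)\times n$ standard Gaussian matrix. The first inequality is an equality when $C=0$ and $\nu_d>0$. So no center is worse than pure noise, whatever its norm or Jordan structure.

Our second result concerns separation in the literal sense. In the model M1 we prove, for every $A$, $n$ and $\delta$, that the eigenvalue density is at most $n/(\pi\delta^2)$ (Theorem \ref{thm:density}) and that
\begin{equation}\label{eq:intro2}
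\Prob\Big(\min_{i\ne j}|\lambda_i-\lambda_j|\le t\,\delta n^{-3/4}\Big)\le\frac{t^4}{4}\exp\big(7tn^{-1/4}\big)
\end{equation}
(Theorem \ref{thm:gap}). This closes the gap between the exponents $3/2$ and $3/4$ above. In the model M2, a relative gap smaller than $r$ has probability $O(d^7n^3r^4/\delta^4)$ (Theorem \ref{thm:polygap}). Finally, for equal noise levels, Theorem \ref{thm:kron} bounds from below the separations that occur in \cite{Perez}.

As in \cite{ABBCS}, we start by conditioning on an eigenpair. The bound \eqref{eq:intro1} then follows from a correlation argument of Perlman and Olkin \cite{PO}. The main new tool, needed for the density and the gaps, is a random secular equation that turns the remaining integrals over the eigenvector into expectations. All our results are restricted to complex Gaussian noise. We do not claim that the powers of $d$ in Corollary \ref{cor:cond} and Theorems \ref{thm:polygap} and \ref{thm:kron} are optimal.

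Section \ref{sec:prelim} collects definitions and facts about Gaussian matrices, and Section \ref{sec:secular} develops the secular equation. Sections \ref{sec:vectors} and \ref{sec:values} treat eigenvectors and eigenvalues, respectively. Section \ref{sec:kron} deals with block Kronecker linearizations, and Section \ref{sec:examples} examines sharpness on examples.

The following notation is used. The norm $\|\cdot\|$ is the Euclidean or spectral norm. A \emph{standard Gaussian} matrix $G$ or vector $g$ has independent entries with density $\pi^{-1}e^{-|z|^2}$; its size is given by the context. For a nonzero $x\in\C^n$, we write $x_\perp$ for any $n\times(n-1)$ matrix whose columns form an orthonormal basis of the orthogonal complement of $x$. The unit sphere $\Sph\subset\C^n$ carries the uniform measure $dx$ \emph{of total mass $1/(n-1)!$}, and $dz$ is area measure on $\C$. Eigenvalues are always finite, and an empty determinant equals $1$.

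\section{Preliminaries}\label{sec:prelim}

\subsection{The separation of an eigenvalue of a matrix polynomial}
Let $(\lambda,x)$ be an eigenpair of $P$. The matrix
\begin{equation}\label{eq:J}
J(\mu):=P(\mu)\begin{bmatrix}\dfrac{x}{\mu-\lambda}&x_\perp\end{bmatrix}
\quad\text{tends to}\quad
J:=\begin{bmatrix}P'(\lambda)x&P(\lambda)x_\perp\end{bmatrix}
\end{equation}
as $\mu\to\lambda$. Hence $|(\det P)'(\lambda)|=|\det J|$, and $\lambda$ is simple exactly when $J$ is nonsingular.

\begin{definition}[separation]\label{def:sep}
Let $n\ge2$, let $\lambda$ be a simple eigenvalue with unit eigenvector $x$, and let $h=P'(\lambda)x$. We set
\[
\sep_P(\lambda):=\smin(T),\qquad T:=h_\perp^*P(\lambda)x_\perp .
\]
\end{definition}

For a pencil, $T$ is, up to unitary factors, the trailing block at $\lambda$ of a generalized Schur form that has $\lambda$ in the first position. In that case $\sep_P(\lambda)$ is the separation of \cite{NT,Perez}, taken at the exact eigenvalue. In general it has the following meaning.

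\begin{lemma}\label{lem:sep}
In the setting of Definition \ref{def:sep}, suppose that $\mu$ is not an eigenvalue. The smallest $K$ such that $\sin\angle(x,\widetilde x)\le K\|P(\mu)\widetilde x\|$ for all unit vectors $\widetilde x$ is $\|x_\perp^*P(\mu)^{-1}\|$. This number tends to $1/\sep_P(\lambda)$ as $\mu\to\lambda$.
\end{lemma}
\begin{proof}
The first claim holds because $\sin\angle(x,\widetilde x)=\|x_\perp^*\widetilde x\|$. By \eqref{eq:J}, $x_\perp^*P(\mu)^{-1}$ consists of the last $n-1$ rows of $J(\mu)^{-1}$. Since
\begin{equation}\label{eq:JT}
\begin{bmatrix}h/\|h\|&h_\perp\end{bmatrix}^*J=\begin{bmatrix}\|h\|&*\\0&T\end{bmatrix},
\end{equation}
these rows converge to $T^{-1}h_\perp^*$.
\end{proof}

Consequently, if each $A_i$ is changed by at most $\varepsilon\alpha_i$ in norm, then $x$ turns by an angle of at most $\varepsilon\cond(x)+o(\varepsilon)$, where
\begin{equation}\label{eq:cond}
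\cond(x):=\frac{\sum_i\alpha_i|\lambda|^i}{\sep_P(\lambda)} .
\end{equation}

\subsection{Conditioning on an eigenpair}
We need the following instance of the Kac--Rice formula; see \cite[Chapter 6]{AW}, and \cite{ABBCS} for the standard eigenvalue problem.

\begin{lemma}\label{lem:KR}
Let $Q(z)$ be an $n\times n$ matrix function that is holomorphic on a domain $\Omega\subseteq\C$ and depends affinely on a standard Gaussian vector. Suppose that there are deterministic smooth functions $M(z)$ and $\Sigma(z)$, the latter nonsingular, such that $W(z):=Q(z)\Sigma(z)^{-1}$ is distributed as $M(z)+G$ for each $z$. Then the zeros of $\det Q$ are almost surely simple. If $\Psi\ge0$ is a measurable function of the Gaussian vector, of $z$ and of the line $\C x$, then
\[
\E\sum_{W(z)x=0}\Psi=\frac1\pi\int_\Omega\int_\Sph e^{-\|M(z)x\|^2}\,
\E\Big[\Psi\,\big|\det\begin{bmatrix}Q'(z)\Sigma(z)^{-1}x&W(z)x_\perp\end{bmatrix}\big|^2\,\Big|\,W(z)x=0\Big]\,dx\,dz,
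\]
where the sum runs over the pairs $(z,\C x)$.
\end{lemma}
\begin{proof}
Regard $W(z)x=0$ as an equation on $\Omega\times\C\mathbb P^{n-1}$. For fixed $(z,x)$ its left side is an affine surjective function of the Gaussian vector, with density $\pi^{-n}e^{-\|M(z)x\|^2}$ at $0$. So the solutions, together with the Gaussian vector, form a smooth manifold. The real Jacobian with respect to $(z,\C x)$ at a solution is the squared modulus in the statement. Indeed, the terms produced by differentiating $\Sigma^{-1}$ lie in the range of $W(z)$, which is spanned by the columns of $W(z)x_\perp$. By Sard's theorem this Jacobian is almost surely nonzero at every solution, which means that the zeros are simple. The coarea formula, applied to the projections of the manifold onto the Gaussian vector and onto $(z,\C x)$, gives the identity, because $\C\mathbb P^{n-1}$ has volume $\pi^{n-1}/(n-1)!$.
\end{proof}

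Let $P$ be a Gaussian matrix polynomial. The entries of $P(z)$ have variance $\nu(z)^2>0$, so the lemma applies with $\Sigma=\nu(z)I$. Writing $\E_{z,x}$ for expectation conditional on $P(z)x=0$, and forming $J$ at $(z,x)$, we get
\begin{equation}\label{eq:KR}
\E\sum_{(\lambda,x)}\Psi=\frac1\pi\int_\C\int_\Sph\nu(z)^{-2n}e^{-\|C(z)x\|^2/\nu(z)^2}\,\E_{z,x}\big[\Psi\,|\det J|^2\big]\,dx\,dz .
\end{equation}
To describe the conditional law, put $\gamma(z)=\nu(z)^{-2}\sum_ii\nu_i^2z^{i-1}\bar z^i$, and define $\nabla P=P'-\gamma P$ and $\nabla C=C'-\gamma C$. The matrix $\nabla P(z)$ is uncorrelated with $P(z)$, and so it is independent of $P(z)$. By Lagrange's identity its entries have variance
\begin{equation}\label{eq:tau}
\tau(z)^2=\nu(z)^{-2}\sum_{i<j}(j-i)^2\nu_i^2\nu_j^2|z|^{2(i+j-1)} .
\end{equation}
Therefore, under $\E_{z,x}$, the two blocks of $J$ are independent, with
\begin{equation}\label{eq:law}
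P'(z)x\sim\nabla C(z)x+\tau(z)g,\qquad P(z)x_\perp\sim C(z)x_\perp+\nu(z)G .
\end{equation}

\subsection{Shifted Gaussian matrices}
For a possibly rectangular matrix $N$, let $f_N(u):=e^{-u}\det(uI+N^*N)$ and
\[
D_2(N):=\int_0^\infty f_N(u)\,du,\qquad
D_4(N):=\frac12\int_0^\infty\!\!\int_0^\infty(u-v)^2f_N(u)f_N(v)\,du\,dv .
\]
Both quantities are positive and are nondecreasing in $N^*N$ for the semidefinite order. The first part of the next lemma is a known duality formula (see, for instance, \cite{Grela}). We include a short proof.

\begin{lemma}\label{lem:dual}
Let $k\in\{2,4\}$. If $N$ is square, then $\E|\det(N+G)|^k=D_k(N)$. If $N$ is $n\times(n-1)$ and $h\in\C^n$, then
\begin{equation}\label{eq:border}
\E\big|\det\begin{bmatrix}h&N+G\end{bmatrix}\big|^k\le\|h\|^kD_k(N).
\end{equation}
\end{lemma}
\begin{proof}
Let $N$ be square and $\mathcal D=\sum_{i,j}\partial^2/\partial N_{ij}\partial\bar N_{ij}$. The function $\E|\det(N+\sqrt t\,G)|^k$ is the unique polynomial solution of $\partial_tw=\mathcal Dw$ with initial value $|\det N|^k$. Put $\chi(u)=\det(uI+N^*N)$ and $R(u)=(uI+N^*N)^{-1}$. From $\partial\chi/\partial\bar N_{ij}=\chi\,(NR)_{ij}$ we obtain
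\[
\mathcal D\chi=\chi\big(\tr(R^2N^*N)+u(\tr R)^2\big)=(u\chi')' .
\]
The cross terms in $\mathcal D(\chi(u)\chi(v))$ add up to $2\chi(u)\chi(v)\tr(R(u)N^*NR(v))$, and this trace equals $(u\tr R(u)-v\tr R(v))/(u-v)$. Hence $\mathcal D(\chi(u)\chi(v))=\mathcal B(\chi(u)\chi(v))$, where
\[
\mathcal B=\partial_uu\partial_u+\partial_vv\partial_v+\frac{2(u\partial_u-v\partial_v)}{u-v}.
\]
The operator $\partial_uu\partial_u$ is symmetric for $du$ on $(0,\infty)$ and acts as $\partial_t$ on $t^{-1}e^{-u/t}$. The operator $\mathcal B$ is symmetric for $(u-v)^2du\,dv$ on $(0,\infty)^2$ and acts as $\partial_t$ on $\frac12t^{-4}e^{-(u+v)/t}$. Integrating $\chi(u)$ and $\chi(u)\chi(v)$ against these two probability densities therefore gives polynomial solutions of $\partial_tw=\mathcal Dw$, with initial values $\chi(0)$ and $\chi(0)^2$. Setting $t=1$ proves the first claim.

For $h\ne0$, the left side of \eqref{eq:border} equals $\|h\|^kD_k(h_\perp^*N)$. The inequality follows by monotonicity.
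\end{proof}

Let $\Gamma$ be an $m\times(m+1)$ standard Gaussian matrix, and set $F_m(t):=\Prob(\smin(\Gamma)\le t)$. The squared singular values $\ell_1<\cdots<\ell_m$ of $\Gamma$ have a density on $(0,\infty)^m$ proportional to
\begin{equation}\label{eq:laguerre}
\prod_{i<j}(\ell_j-\ell_i)_+^2\prod_i\ell_ie^{-\ell_i}.
\end{equation}
For an $m\times m$ standard Gaussian matrix $G$, the factors $\ell_i$ in the last product are absent. Shifting every $\ell_i$ by $t^2$ gives the known formula \cite{FH}
\begin{equation}\label{eq:F}
1-F_m(t)=e^{-mt^2}\,\frac{\E\det(t^2I+G^*G)}{m!}=e^{-mt^2}\sum_{k=0}^m\binom mk\frac{t^{2k}}{k!}.
\end{equation}
After multiplying by $e^{mt^2}$, a comparison of Taylor coefficients shows that
\begin{equation}\label{eq:Fbound}
F_m(t)\le\tfrac14m(m+1)t^4 .
\end{equation}

Without the determinant weight, the next comparison goes back to Perlman and Olkin \cite{PO} and to \'Sniady \cite{Sniady}. The method of \cite{PO} accommodates the weight.

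\begin{lemma}\label{lem:compare}
For every $N\in\C^{m\times m}$ and $t\ge0$,
\[
\E\big[|\det(N+G)|^2\,\one\{\smin(N+G)\le t\}\big]\le F_m(t)\,\E|\det(N+G)|^2,
\]
with equality if $N=0$.
\end{lemma}
\begin{proof}
Let $U$ and $V$ be independent Haar unitary matrices, and put $\Phi(s)=\E\exp(2\re\tr(N^*U\diag(s)V))$ for $s\in\mathbb R^m$. This function is convex, and even in each $s_i$. So it is nondecreasing in each $s_i\ge0$. The law of the singular values of $N+G$ has a density proportional to $\Phi$ with respect to the law of those of $G$. The weight $|\det|^2$ turns the latter law into \eqref{eq:laguerre}. The ratio of the two expectations in the statement is therefore
\[
\E\big[\Phi(s)\one\{s_1\le t\}\big]\big/\,\E\,\Phi(s),
\]
where $s_1\le\cdots\le s_m$ are the singular values of $\Gamma$.

Because $t\mapsto t_+$ is log-concave, the density $q$ in \eqref{eq:laguerre} satisfies $q(\ell\vee\ell')q(\ell\wedge\ell')\ge q(\ell)q(\ell')$, with coordinatewise maximum and minimum. The FKG inequality \cite{KR} states that under such a density a nondecreasing and a nonincreasing function have nonpositive covariance. Hence the ratio is at most $F_m(t)$. If $N=0$, then $\Phi$ is constant.
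\end{proof}

\section{A random secular equation}\label{sec:secular}
By \eqref{eq:KR} and \eqref{eq:border}, counting eigenvalues leads to integrals of $D_k(Mx_\perp)$ over the sphere. In this section we bound them for an arbitrary $M\in\C^{n\times n}$.

Let $0\le\omega_1\le\cdots\le\omega_n$ be the eigenvalues of $M^*M$, and put $R(u)=(uI+M^*M)^{-1}$. By Cramer's rule,
\begin{equation}\label{eq:cramer}
f_{Mx_\perp}(u)=f_M(u)\,x^*R(u)x,\qquad x\in\Sph,\quad u>-\omega_1 .
\end{equation}
For a standard Gaussian vector $g$, the function $S(u):=g^*R(u)g$ almost surely decreases from $\infty$ to $0$ on $(-\omega_1,\infty)$. We define $U$ in this interval, and the unit vector $\xi$, by
\[
S(U)=1,\qquad \xi:=R(U)^{1/2}g .
\]
We also put $Z(M):=\Prob(U>0)$. Thus $Z(M)=\Prob(\|M^{-1}g\|>1)$ if $M$ is nonsingular, and $Z(M)=1$ otherwise.

\subsection{Two integrals over the sphere}

\begin{lemma}\label{lem:secular}
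The pair $(U,\xi)$ has density $e^{-\|Mx\|^2}f_{Mx_\perp}(u)$ with respect to $du\,dx$ on $(-\omega_1,\infty)\times\Sph$. In particular,
\begin{equation}\label{eq:first}
\int_\Sph e^{-\|Mx\|^2}D_2(Mx_\perp)\,dx=Z(M)\le1 .
\end{equation}
\end{lemma}
\begin{proof}
Work in an orthonormal eigenbasis of $M^*M$. The variables $\zeta_i=|g_i|^2$ are independent standard exponentials. The phases of the $g_i$, which are those of the $\xi_i$, are uniform and independent of each other and of $\zeta$. Under $dx$ the phases of $x$ have the same law, and $p_i=|x_i|^2$ is distributed according to Lebesgue measure $dp_1\cdots dp_{n-1}$ on the simplex $\sum_ip_i=1$.

The relation $\zeta_i=(u+\omega_i)p_i$ is a bijection between $(0,\infty)^n$ and the product of $(-\omega_1,\infty)$ with the open simplex. Its Jacobian has modulus
\[
\sum_ip_i\prod_{j\ne i}(u+\omega_j)=\det(uI+M^*M)\,x^*R(u)x,
\]
and $\sum_i\zeta_i=u+\|Mx\|^2$. The density now follows from \eqref{eq:cramer}. Integration over $u>0$ gives \eqref{eq:first}.
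\end{proof}

\begin{lemma}\label{lem:second}
For every $M\in\C^{n\times n}$,
\[
\int_\Sph e^{-\|Mx\|^2}D_4(Mx_\perp)\,dx\le D_2(M).
\]
\end{lemma}
\begin{proof}
Write $f=f_M$, and denote the integral by $\mathcal I$. By Lemma \ref{lem:secular} and \eqref{eq:cramer},
\[
2\mathcal I=\int_0^\infty f(v)\,\E\big[\one\{U>0\}(U-v)^2\,\xi^*R(v)\xi\big]\,dv .
\]
The resolvent identity gives $(U-v)\,\xi^*R(v)\xi=S(v)-1$. If $U\le0<v$, then $S(v)<1$. So, with $U_+=\max\{U,0\}$, the random variable in brackets is at most $(U_+-v)(S(v)-1)$. Since $\E S(v)-1=\tr R(v)-1=f'(v)/f(v)$, we get
\begin{equation}\label{eq:split}
2\mathcal I\le\int_0^\infty f(v)\Cov(U_+,S(v))\,dv+\int_0^\infty(\E U_+-v)f'(v)\,dv .
\end{equation}
The last integral equals $D_2(M)-f(0)\E U_+$, which is at most $D_2(M)$.

For the covariance, recall that $S(v)=\sum_i\zeta_i/(v+\omega_i)$. As $0\le U_+\le\sum_i\zeta_i$, integration by parts gives $\E[(\zeta_i-1)U_+]=\E[\zeta_i\,\partial U_+/\partial\zeta_i]$. Differentiating $S(U)=1$ gives
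\[
\zeta_i\frac{\partial U}{\partial\zeta_i}=\frac{|\xi_i|^2}{\xi^*R(U)\xi}.
\]
Using Lemma \ref{lem:secular} and \eqref{eq:cramer} once more, we find
\[
\Cov(U_+,S(v))=\E\Big[\one\{U>0\}\frac{\xi^*R(v)\xi}{\xi^*R(U)\xi}\Big]
=D_2(M)\int_\Sph e^{-\|Mx\|^2}x^*R(v)x\,dx .
\]
By \eqref{eq:cramer} and \eqref{eq:first}, the first integral in \eqref{eq:split} is then $D_2(M)Z(M)\le D_2(M)$.
\end{proof}

\subsection{Moving the center}
Two nearby eigenvalues give rise to two nearby matrices $M$. The quantities $D_2$ and $D_4$ can change by a factor that is unbounded in $n$ when $M$ moves by a fixed amount in the spectral norm. The following ratio cannot.

\begin{lemma}\label{lem:lipschitz}
For each $x\in\Sph$, the function $\Theta(M)=\log\big(D_4(Mx_\perp)^{1/2}/D_2(M)\big)$ satisfies $|\Theta(M+\Delta)-\Theta(M)|\le7\|\Delta\|$.
\end{lemma}
\begin{proof}
We use two classical facts.
\begin{itemize}
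\item[(a)] If a probability density on an interval has the form $e^{-V}$ with $V''>0$, then $\Var\phi\le\E[\phi'^2/V'']$ for smooth $\phi$ \cite{BL}.
\item[(b)] If $Y\ge0$ and $y\mapsto\Prob(Y>y)$ is log-concave, then $\E Y^2\le2(\E Y)^2$ and $\E Y^4\le6(\E Y^2)^2$. The hypothesis holds when $Y$ has a log-concave density \cite{BMP}.
\end{itemize}
Since $\Theta$ is smooth, it suffices to bound its derivative $\dot\Theta$ at a nonsingular $M$ in a direction $\Delta$ with $\|\Delta\|=1$. Put $N=Mx_\perp$. Let $\E_N$ and $\E_M$ denote expectation for the log-concave densities $q_N=f_N/D_2(N)$ and $q_M=f_M/D_2(M)$ on $(0,\infty)$. Let $\phi_N(u)$ and $\phi_M(u)$ be the derivatives of $\log f_N(u)$ and $\log f_M(u)$ in the direction $\Delta$. From $D_4(N)=D_2(N)^2\Var_N u$ we obtain
\begin{equation}\label{eq:three}
\dot\Theta=\frac{\Cov_N\big(\phi_N,(u-\E_Nu)^2\big)}{2\Var_Nu}+(\E_N\phi_N-\E_M\phi_N)+\E_M(\phi_N-\phi_M).
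\end{equation}

We first show that $\Var_N\phi_N\le4$. This is trivial for $n=1$. Otherwise, let $s_i$ be the singular values of $N$, and let $r_i=1/(u+s_i^2)$. Then $\phi_N=2\re\tr((uI+N^*N)^{-1}N^*\Delta x_\perp)$, so
\[
|\phi_N'(u)|\le2\sum_ir_i^2s_i\le2\Big(\sum_ir_i^2\Big)^{1/2}\Big(\sum_ir_i\Big)^{1/2}.
\]
Moreover, $(\log q_N)'=\sum_ir_i-1$ and $-(\log q_N)''=\sum_ir_i^2$. By (a),
\[
\Var_N\phi_N\le4\,\E_N\sum_ir_i=4(1-q_N(0))\le4 .
\]

We now bound the three terms in \eqref{eq:three}. Apply (b) to $|u-u'|$, where $u$ and $u'$ are independent with density $q_N$. This gives $\E_N(u-\E_Nu)^4\le9(\Var_Nu)^2$. By the Cauchy--Schwarz inequality, the first term has modulus at most $\sqrt8$.

The second term is $-\Cov_N(\phi_N,Y)$ with $Y=q_M/q_N$. By \eqref{eq:cramer}, $Y$ is a positive multiple of
\[
\frac1{x^*R(u)x}=\min\{u\|y\|^2+\|My\|^2:x^*y=1\},
\]
which is concave and increasing in $u$. So the tail of $Y$ is the log-concave tail of $u$ composed with a convex nondecreasing function, and (b) applies. Since $\E_NY=1$, we get $\Var_NY\le1$. The second term thus has modulus at most $2$.

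Finally, put $y=R(u)x$, so that $x^*R(u)x=u\|y\|^2+\|My\|^2$. By \eqref{eq:cramer},
\[
|\phi_N(u)-\phi_M(u)|=\frac{2|\re(y^*M^*\Delta y)|}{u\|y\|^2+\|My\|^2}\le u^{-1/2}.
\]
The density $q_M$ is $e^{-u}$ times an increasing function, so $\E_Mu^{-1/2}\le\int_0^\infty u^{-1/2}e^{-u}du=\sqrt\pi$. Altogether, $|\dot\Theta|\le\sqrt8+2+\sqrt\pi<7$.
\end{proof}

\begin{theorem}\label{thm:sphere}
For all $M,\Delta\in\C^{n\times n}$,
\[
\int_\Sph e^{-\|Mx\|^2}D_4(Mx_\perp)^{1/2}D_4((M+\Delta)x_\perp)^{1/2}\,dx\le e^{7\|\Delta\|}D_2(M+\Delta).
\]
\end{theorem}
\begin{proof}
By Lemma \ref{lem:lipschitz},
\[
D_4((M+\Delta)x_\perp)^{1/2}\le e^{7\|\Delta\|}\,\frac{D_2(M+\Delta)}{D_2(M)}\,D_4(Mx_\perp)^{1/2}.
\]
Insert this bound and apply Lemma \ref{lem:second}.
\end{proof}

\section{Eigenvector conditioning for Gaussian matrix polynomials}\label{sec:vectors}
We now show that pure noise is the worst center. Besides the separation, we treat $|y^*P'(\lambda)x|$, where $y$ is a unit left eigenvector, and the normalized Jacobian
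\[
\widehat J(\lambda):=\begin{bmatrix}P'(\lambda)x/\tau(\lambda)&P(\lambda)x_\perp/\nu(\lambda)\end{bmatrix}.
\]
They govern the sensitivity of the eigenvalue and of the whole eigenpair, respectively.

\begin{theorem}\label{thm:main}
Let $P$ be a Gaussian matrix polynomial \eqref{eq:model} with an arbitrary center. Let $t\ge0$, let $\Omega\subseteq\C$ be a Borel set, and let $\mathcal N\le dn$ be the expected number of eigenvalues in $\Omega$. If $n\ge2$, then
\begin{equation}\label{eq:main1}
\E\,\#\{\lambda\in\Omega:\sep_P(\lambda)\le t\,\nu(\lambda)\}\le F_{n-1}(t)\,\mathcal N .
\end{equation}
For any $n$, if $\nu_i>0$ for some $i\ge1$, then
\begin{align}
\E\,\#\{\lambda\in\Omega:\smin(\widehat J(\lambda))\le t\}&\le F_n(t)\,\mathcal N,\label{eq:main2}\\
\E\,\#\{\lambda\in\Omega:|y^*P'(\lambda)x|\le t\,\tau(\lambda)\}&\le F_1(t)\,\mathcal N.\label{eq:main3}
\end{align}
All three inequalities are equalities when $C=0$.
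\end{theorem}
\begin{proof}
Let $\Psi$ be the indicator of the property being counted, and let $F$ be the corresponding distribution function. By \eqref{eq:KR} it suffices to prove, for $z\ne0$ and $x\in\Sph$, that
\begin{equation}\label{eq:local}
\E_{z,x}\big[\Psi|\det J|^2\big]\le F(t)\,\E_{z,x}|\det J|^2 .
\end{equation}
For \eqref{eq:main1}, condition also on $h=P'(z)x$. The case $h=0$ contributes nothing. Otherwise $|\det J|=\|h\|\,|\det T|$ by \eqref{eq:JT}, and by \eqref{eq:law} the matrix $T/\nu(z)$ is distributed as $N+G$ with $N=h_\perp^*C(z)x_\perp/\nu(z)$. Lemma \ref{lem:compare} with $m=n-1$ gives \eqref{eq:local}.

Under the additional hypothesis, $\tau(z)>0$ by \eqref{eq:tau}. Then \eqref{eq:law} says that $\widehat J$ is a deterministic matrix plus a standard Gaussian one, and $\det J$ is a deterministic multiple of $\det\widehat J$. Lemma \ref{lem:compare} with $m=n$ yields \eqref{eq:main2}.

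For \eqref{eq:main3}, condition on $P(z)x_\perp$. This matrix almost surely has rank $n-1$ and determines $y$ up to a phase. Now $|\det J|$ is a fixed multiple of $|y^*h|$, and $y^*h/\tau(z)$ is a constant plus a standard Gaussian scalar. So the lemma applies with $m=1$.

If $C=0$, all three shifts vanish and equality holds throughout.
\end{proof}

For $C=0$ and $\nu_d>0$, choose one of the $dn$ eigenvalues uniformly at random. The theorem says that $\sep_P(\lambda)/\nu(\lambda)$ is independent of $\lambda$ and has distribution function $F_{n-1}$, for every degree and all noise levels. This centered case parallels the known description of the Jacobian at a zero of a random polynomial system \cite{BP,SS}.

\begin{corollary}\label{cor:cond}
Let $n\ge2$ and $0<p<1$. In the model {\rm M1}, with probability at least $1-p$, every eigenvalue satisfies $\sep_P(\lambda)\ge(4p)^{1/4}\delta n^{-5/4}$. In the model {\rm M2}, with probability at least $1-p$, every eigenvector satisfies
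\[
\cond(x)\le\frac{d^{3/4}n^{5/4}}{\delta\,p^{1/4}} .
\]
\end{corollary}
\begin{proof}
Take $t=(4p/(dn^3))^{1/4}$. By \eqref{eq:main1} and \eqref{eq:Fbound}, with probability at least $1-p$ all eigenvalues satisfy $\sep_P(\lambda)>t\nu(\lambda)$. In M1 we have $d=1$ and $\nu(\lambda)=\delta n^{-1/2}$. In M2, the Cauchy--Schwarz inequality gives $\sum_i\alpha_i|\lambda|^i\le\sqrt{2dn}\,\nu(\lambda)/\delta$, and we use \eqref{eq:cond}.
\end{proof}

In comparison, the second-moment estimate of \cite{ABBCS} gives separations of order at least $p^{1/2}\delta n^{-3/2}$ in M1. Theorem \ref{thm:main} is exact for the expected number of badly separated eigenvalues. We do not prove a matching upper bound for the smallest separation itself.

\section{Eigenvalue gaps for Gaussian matrix polynomials}\label{sec:values}
In the model M1, the distance from $\lambda$ to the other eigenvalues is at least $\sep_P(\lambda)$. Corollary \ref{cor:cond} therefore gives gaps of order at least $\delta n^{-5/4}$. The results of Section \ref{sec:secular} gain a further factor $\sqrt n$.

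\subsection{The density of the eigenvalues}
Let $\rho(z)$ be the expected number of eigenvalues per unit area, as given by \eqref{eq:KR}.

\begin{theorem}\label{thm:density}
For every Gaussian matrix polynomial and every $z\in\C$,
\begin{equation}\label{eq:density}
\rho(z)\le\frac{\|\nabla C(z)\|^2+n\tau(z)^2}{\pi\nu(z)^2}\;Z\Big(\frac{C(z)}{\nu(z)}\Big).
\end{equation}
In particular, $\rho(z)\le n/(\pi\delta^2)$ in the model {\rm M1}. Equality holds in \eqref{eq:density} if $C=0$, and also in the model {\rm M1} with $A=0$.
\end{theorem}
\begin{proof}
Put $M=C(z)/\nu(z)$ and $h=P'(z)x$. By \eqref{eq:law} and \eqref{eq:border},
\[
\E_{z,x}|\det J|^2\le\nu(z)^{2n-2}D_2(Mx_\perp)\,\E_{z,x}\|h\|^2,\qquad
\E_{z,x}\|h\|^2\le\|\nabla C(z)\|^2+n\tau(z)^2 .
\]
Insert these bounds in \eqref{eq:KR} and use \eqref{eq:first}. In M1 we have $\nabla C=-I$, $\tau=0$ and $\nu^2=\delta^2/n$. In the two special cases the second inequality is an equality, and so is the first, because $h^*Mx_\perp=0$.
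\end{proof}

\subsection{The smallest gap}
After conditioning on one eigenpair, the remaining eigenvalues are those of a deflated problem whose law is weighted by a squared determinant. The next lemma measures the repulsion caused by this weight.

\begin{lemma}\label{lem:repulsion}
In the setting of Lemma \ref{lem:KR}, fix $z_0\in\Omega$. Suppose that for each $z\in\Omega$
\[
Q(z_0)=(W(z)+\Delta(z))B_1(z),\qquad Q'(z)\Sigma(z)^{-1}=H(z)+W(z)B_2(z),
\]
where $B_1$ and $B_2$ are deterministic and continuous, $B_1$ is nonsingular, and the pair $(\Delta(z),H(z))$ is independent of $W(z)$. Then, for every measurable $\psi=\psi(z,\Delta(z))\ge0$,
\[
\E\Big[|\det Q(z_0)|^2\sum_{\det Q(z)=0}\psi\Big]
\le\frac1\pi\int_\Omega\E\Big[|\det Q(z_0)|^2\,\psi\,\|\Delta(z)\|^2\|H(z)\|^2e^{7\|\Delta(z)\|}\Big]dz .
\]
\end{lemma}
\begin{proof}
Apply Lemma \ref{lem:KR} with $\Psi=|\det Q(z_0)|^2\psi$. Fix $z$ and drop it from the notation. If $Wx=0$, then $WB_2x$ lies in the range of $Wx_\perp$. The product of the two squared determinants is then
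\[
|\det B_1|^2\,\big|\det\begin{bmatrix}\Delta x&(W+\Delta)x_\perp\end{bmatrix}\big|^2\,\big|\det\begin{bmatrix}Hx&Wx_\perp\end{bmatrix}\big|^2 .
\]
Conditioning on $Wx=0$ does not change the law of $(\Delta,H)$. It leaves $Wx_\perp$ independent of this pair and distributed as $Mx_\perp+G$. By the Cauchy--Schwarz inequality and \eqref{eq:border}, the expectation of the product given $(\Delta,H)$ is at most
\[
|\det B_1|^2\|\Delta\|^2\|H\|^2D_4((M+\Delta)x_\perp)^{1/2}D_4(Mx_\perp)^{1/2}.
\]
Integrate over $x$ using Theorem \ref{thm:sphere}. It remains to observe that, by Lemma \ref{lem:dual}, $|\det B_1|^2D_2(M+\Delta)=\E\big[|\det Q(z_0)|^2\,\big|\,\Delta,H\big]$.
\end{proof}

We write $\gap(\cdot)$ for the smallest distance between two eigenvalues of a matrix.

\begin{theorem}\label{thm:gap}
Let $n\ge2$, $A\in\C^{n\times n}$ and $\nu,r>0$. The expected number of unordered pairs of eigenvalues of $A+\nu G$ at distance at most $r$ is bounded by
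\[
\frac n4\Big(\frac r\nu\Big)^4e^{7r/\nu}.
\]
In particular, for all $\delta,t>0$,
\[
\Prob\big(\gap(A+\delta n^{-1/2}G)\le t\,\delta n^{-3/4}\big)\le\frac{t^4}4\exp\big(7tn^{-1/4}\big).
\]
\end{theorem}
\begin{proof}
By scaling we may take $\nu=1$. Let $P(z)=A+G-zI$, and condition on an eigenpair $(\lambda,x)$. The other eigenvalues are the zeros of $\det Q$, where $Q(z)=x_\perp^*(A+G)x_\perp-zI$. The matrix $x_\perp^*Gx_\perp$ is still standard Gaussian, and $|\det J|=|\det Q(\lambda)|$.

Apply Lemma \ref{lem:repulsion} in size $n-1$, with $z_0=\lambda$, $\Sigma=B_1=I$, $B_2=0$, $\Delta(z)=(z-\lambda)I$ and $H=-I$. If $\Psi$ counts the other eigenvalues within distance $r$ of $\lambda$, we obtain
\[
\E_{\lambda,x}\big[\Psi|\det J|^2\big]\le\frac1\pi\int_{|w|\le r}|w|^2e^{7|w|}dw\;\E_{\lambda,x}|\det J|^2\le\frac{r^4e^{7r}}2\,\E_{\lambda,x}|\det J|^2 .
\]
By \eqref{eq:KR}, the expected number of ordered pairs is at most $nr^4e^{7r}/2$. For the last claim, note that $r/\nu=tn^{-1/4}$.
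\end{proof}

For polynomials the eigenvalues can have very different magnitudes, so we measure their distances in a relative sense. The deflation is now done on a single column of $P$.

\begin{theorem}\label{thm:polygap}
There is an absolute constant $c_0$ such that, in the model {\rm M2}, for every $r>0$,
\[
\Prob\big(|\lambda-\mu|\le r|\lambda|\ \text{for two distinct eigenvalues }\lambda,\mu\big)\le c_0\,d^7n^3\Big(\frac r\delta\Big)^4 .
\]
\end{theorem}
\begin{proof}
Put $s=2dr$. We may assume $s<1/4$, since otherwise the bound is trivial for large $c_0$. In M2, $\nu_i=0$ implies $A_i=0$. Let $\bA$ be the block row formed by the matrices $A_i/\nu_i$ with $\nu_i>0$. It is a deterministic matrix plus a standard Gaussian one. In particular, $\bA V_1$ and $\bA V_2$ are independent whenever $V_1^*V_2=0$.

\emph{Step 1: deflation.} Fix $\lambda\ne0$ and $x\in\Sph$. Let $a$ be the unit vector with entries $a_i=\nu_i\lambda^i/\nu(\lambda)$, indexed as the blocks of $\bA$, and set
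\[
\kappa=\sum_ii|a_i|^2,\qquad K=d^{-1}\diag(i-\kappa).
\]
Then $\|K\|\le1$ and $a^*Ka=0$. Also $Ka\ne0$, because $a_0,a_d\ne0$. For $|t|<1/4$ define
\[
a(t)=e^{tK}a,\qquad b(t)=(I-aa^*)\int_0^1e^{\theta tK}d\theta\;\frac{Ka}{\|Ka\|},\qquad
Q(t)=\bA\begin{bmatrix}b(t)\otimes x&a(t)\otimes x_\perp\end{bmatrix}.
\]
We have $P(\lambda e^{t/d})=\nu(\lambda)e^{\kappa t/d}\bA(a(t)\otimes I)$ and $(I-aa^*)a(t)=t\|Ka\|\,b(t)$. The condition $P(\lambda)x=0$ reads $\bA(a\otimes x)=0$, and under it
\[
P(\lambda e^{t/d})\begin{bmatrix}x&x_\perp\end{bmatrix}=\nu(\lambda)e^{\kappa t/d}\,Q(t)\diag(t\|Ka\|,I_{n-1}).
\]
So $\det J$ is a deterministic nonzero multiple of $\det Q(0)$. Each eigenvalue $\mu\ne\lambda$ with $|\mu-\lambda|\le r|\lambda|$ gives a zero $t=d\log(\mu/\lambda)$ of $\det Q$ with $|t|\le s$. The columns that multiply $\bA$ in $Q(t)$ are orthogonal to $a\otimes x$, so the conditioning does not change the law of $Q$.

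\emph{Step 2: the hypotheses of Lemma \ref{lem:repulsion}.} Let $c(t)$ stand for $a(t)$ or $b(t)$. Then $\|c(0)\|=1$ and $\|c'(t)\|\le e^{1/4}<4/3$. It follows that $\|c(t)\|\ge2/3$ and $\sin\angle(c(0),c(t))\le4|t|/3\le1/3$. Put $c^{(0)}=c(t)/\|c(t)\|$ and write
\[
c(0)=\beta_1\big(c^{(0)}+c^{(1)}\big),\qquad \frac{c'(t)}{\|c(t)\|}=c^{(2)}+\beta_2c^{(0)},
\]
with $c^{(1)}$ and $c^{(2)}$ orthogonal to $c^{(0)}$. Then $\beta_1\ne0$, $\|c^{(1)}\|=\tan\angle(c(0),c(t))\le2|t|$, and $\|c^{(2)}\|\le2$.

Let $\Sigma(t)=\diag(\|b(t)\|,\|a(t)\|I_{n-1})$ and $V_j=\begin{bmatrix}b^{(j)}\otimes x&a^{(j)}\otimes x_\perp\end{bmatrix}$. The columns of $V_0$ are orthonormal, and $V_0^*V_1=V_0^*V_2=0$. Hence Lemma \ref{lem:repulsion} applies with $z_0=0$, with diagonal matrices $B_1$ and $B_2$, and with $W=\bA V_0$, $\Delta=\bA V_1$ and $H=\bA V_2$. Moreover,
\[
\|\Delta(t)\|\le2|t|\,\|\bA\|,\qquad\|H(t)\|\le2\|\bA\| .
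\]

\emph{Step 3: counting.} Let $\mathcal E$ be the event $2s\|\bA\|\le1$. Let $\Psi$ be the indicator of $\mathcal E$ times the number of eigenvalues $\mu\ne\lambda$ with $|\mu-\lambda|\le r|\lambda|$. The lemma, with $\psi=\one\{|t|\le s,\ \|\Delta(t)\|\le1\}$, gives
\[
\E_{\lambda,x}\big[\Psi|\det J|^2\big]\le8e^7s^4\,\E_{\lambda,x}\big[\|\bA\|^4|\det J|^2\big].
\]
Using \eqref{eq:KR} on both sides, we get $\E\sum\Psi\le8e^7s^4dn\,\E\|\bA\|^4$. By Markov's inequality, $\mathcal E$ fails with probability at most $16s^4\E\|\bA\|^4$. The probability in the statement is therefore $O(d^5nr^4\,\E\|\bA\|^4)$.

Finally, $\|\bA\|^2\le\sum_i(\sqrt n/\delta+\|G_i\|)^2$ and $\E\|G\|^4=O(n^2)$. As $\delta\le1$, this gives $\E\|\bA\|^4=O(d^2n^2/\delta^4)$.
\end{proof}

\section{Separations of block Kronecker linearizations}\label{sec:kron}
We return to the denominators of the bounds in \cite{Perez}. Let $\Lambda_k(\lambda)=[\lambda^k,\ldots,\lambda,1]^T\otimes I_n$. Let $L_k(\lambda)$ be the $k\times(k+1)$ block bidiagonal pencil with $-I_n$ on the diagonal and $\lambda I_n$ above it. A \emph{block Kronecker linearization} of $P$ is a pencil
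\[
\mathcal L(\lambda)=\begin{bmatrix}M(\lambda)&L_\eta(\lambda)^T\\L_\epsilon(\lambda)&0\end{bmatrix},
\qquad \epsilon+\eta+1=d,\qquad \Lambda_\eta^TM\Lambda_\epsilon=P,
\]
where $M(\lambda)=M_0+\lambda M_1$. It has the same eigenvalues as $P$, with the same multiplicities \cite{DLPV}. The Frobenius companion forms are special cases. We put $\beta=\max\{1,\|M_0\|+\|M_1\|\}$ and assume $dn\ge2$.

\begin{lemma}\label{lem:kron}
If $\lambda$ is a simple eigenvalue of $P$ with $|\lambda|\le1$, then
\[
1/\sep_{\mathcal L}(\lambda)\le d^4\beta^2\|J^{-1}\|+d^2\beta .
\]
\end{lemma}
\begin{proof}
Let $E_k(\mu)$ be the $(k+1)\times k$ block matrix whose $(i,j)$ block is $-\mu^{j-i}I_n$ for $j\ge i$ and zero otherwise. Then $L_kE_k=I$, and the columns of $\Lambda_k$ span the kernel of $L_k$. Solve a system with matrix $\mathcal L(\mu)$ by treating the second block row first and then multiplying the first block row by $\Lambda_\eta^T$ and by $E_\eta^T$. This gives $\mathcal L^{-1}=\mathcal HP^{-1}\mathcal G+\mathcal R$, where
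\[
\mathcal H=\begin{bmatrix}\Lambda_\epsilon\\-E_\eta^TM\Lambda_\epsilon\end{bmatrix},\qquad
\mathcal G=\begin{bmatrix}\Lambda_\eta^T&-\Lambda_\eta^TME_\epsilon\end{bmatrix},\qquad
\mathcal R=\begin{bmatrix}0&E_\epsilon\\E_\eta^T&-E_\eta^TME_\epsilon\end{bmatrix}.
\]
The same elimination shows that $v=\mathcal H(\lambda)x$ is an eigenvector of $\mathcal L$.

On the closed unit disc $\|\Lambda_k\|\le\sqrt{k+1}$ and $\|E_k\|\le k$. Hence $\|\mathcal H\|,\|\mathcal G\|\le d^{3/2}\beta$ and $\|\mathcal R\|\le d^2\beta$ there. As $\mathcal H$ has degree at most $d-1$, Bernstein's inequality gives $\|\mathcal H'\|\le(d-1)d^{3/2}\beta$. By \eqref{eq:J} and $v_\perp^*\mathcal H(\lambda)x=0$,
\[
\lim_{\mu\to\lambda}v_\perp^*\mathcal L(\mu)^{-1}=v_\perp^*\begin{bmatrix}\mathcal H'(\lambda)x&\mathcal H(\lambda)x_\perp\end{bmatrix}J^{-1}\mathcal G(\lambda)+v_\perp^*\mathcal R(\lambda).
\]
By Lemma \ref{lem:sep}, the left side has norm $1/\sep_{\mathcal L}(\lambda)$.
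\end{proof}

\begin{theorem}\label{thm:kron}
Let $P$ be a Gaussian matrix polynomial with an arbitrary center, with $dn\ge2$, and with $\nu_0=\cdots=\nu_d=\delta n^{-1/2}$, where $0<\delta\le1$. Let $0<p<1$. With probability at least $1-p$, every block Kronecker linearization $\mathcal L$ of $P$ and every eigenvalue $\lambda$ satisfy
\[
\sep_{\mathcal L}(\lambda)\ge\frac{\delta\,p^{1/4}\max\{1,|\lambda|\}}{3\,d^{17/4}\beta^2n^{5/4}} .
\]
\end{theorem}
\begin{proof}
Put $t=(p/(dn^3))^{1/4}$. The polynomial $\rev P(\mu)=\mu^dP(1/\mu)$ is Gaussian with the same noise levels. Apply \eqref{eq:main2} to $P$ on the closed unit disc and to $\rev P$ on the open unit disc. Together these sets account for $dn$ eigenvalues. By \eqref{eq:Fbound}, with probability at least $1-p$ all of them satisfy $\smin(\widehat J)>t$. We work on this event.

Let $|\lambda|\le1$. Keeping only the terms with $i=0$ in \eqref{eq:tau} gives $\tau(\lambda)\ge\nu_0/\sqrt2$. Since also $\nu(\lambda)\ge\nu_0$, we have $\|J^{-1}\|\le\sqrt2/(\nu_0t)$. As $\nu_0t\le1$, Lemma \ref{lem:kron} gives $1/\sep_{\mathcal L}(\lambda)\le3d^4\beta^2/(\nu_0t)$, which is the claim.

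Let $|\lambda|>1$, and consider $\rev\mathcal L(\mu)=\mu\mathcal L(1/\mu)$. Reverse the order of the blocks within each of its two groups of rows and of columns, and change the sign of the second group of rows and of the second group of columns. The result is a block Kronecker linearization of $\rev P$ with the same $\beta$. So the previous case applies at $1/\lambda$. The generalized Schur form shows that $\sep_{\mathcal L}(\lambda)=|\lambda|\sep_{\rev\mathcal L}(1/\lambda)$.
\end{proof}

The bounds in \cite{Perez} evaluate the trailing Schur block at the computed eigenvalue $\widetilde\lambda$. The leading coefficient of $\mathcal L$ has norm at most $2\beta$, so this changes the smallest singular value by at most $2\beta|\widetilde\lambda-\lambda|$. Thus, on the event in Theorem \ref{thm:kron}, the bound \eqref{eq:residual} of \cite{Perez} implies
\[
\sin\angle(x,\widetilde x)\le\frac{6\,d^{17/4}\beta^2n^{5/4}}{\delta\,p^{1/4}}\,\|P(\widetilde\lambda)\widetilde x\|
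\]
for every unit vector $\widetilde x$, whenever $|\widetilde\lambda-\lambda|\le\sep_{\mathcal L}(\lambda)/(4\beta)$.

\section{Examples}\label{sec:examples}
The following examples are evaluated in closed form. The first concerns the test problems of \cite{Perez}, and the other two show that the bounds of Section \ref{sec:values} are sharp in the sense stated in the abstract.

\begin{example}
The two random polynomials in \cite{Perez} have $C=0$, $d=5$ and $n=10$. Before their final normalization, one has equal noise levels and the other has noise levels that span seven orders of magnitude. By Theorem \ref{thm:main}, the ratio $\sep_P(\lambda)/\nu(\lambda)$ at a randomly chosen eigenvalue has the same distribution function $F_9$ for both. By \eqref{eq:F} its median is about $0.49$. By \eqref{eq:Fbound}, the probability that it is below $0.05$ at any of the $50$ eigenvalues is less than $0.008$.
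\end{example}

\begin{example}
Take the model M1 with $A=0$. Theorem \ref{thm:density} gives $\rho(0)=n/(\pi\delta^2)$, so the density bound is attained for every $n$. Now scale so that $\nu=1$, and fix $\theta<1$. By Ginibre's formulas \cite{Ginibre}, the density of ordered pairs of eigenvalues on $|z|,|w|\le\theta\sqrt n$ is $\pi^{-2}(1-e^{-|z-w|^2})$, up to an error that is exponentially small in $n$. The expected number of unordered pairs within distance $tn^{-1/4}$ is therefore at least $\theta^2t^4/4-o(1)$. So the bound on the expected number of pairs in Theorem \ref{thm:gap} is asymptotically exact, including its constant. The smallest gap itself has order $\delta n^{-3/4}$ in this case \cite{SJ}.
\end{example}

\begin{example}
Take the model M2 with $C=0$, $\alpha_0=\alpha_d=1$ and all other weights zero. Then $P(\lambda)=A_0+\lambda^dA_d$, and the $d$th powers of the eigenvalues form the spherical ensemble. Its smallest spacing on the Riemann sphere has order $n^{-3/4}$ \cite{AZ}. By rotation invariance, the closest pair stays away from $0$ and $\infty$ with probability close to one. The smallest relative gap of $P$ is thus $O(n^{-3/4})$ in probability. Hence, for every fixed $d$ and $\delta$, the power of $n$ in Theorem \ref{thm:polygap} cannot be lowered.
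\end{example}

\end{document}
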